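\documentclass[a4paper]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{indentfirst}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{thmintro}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\theoremstyle{definition}
\newtheorem*{rem}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Rev}{\operatorname{Rev}}

\begin{document}
\title{Uniform Pricing for a Unit-Demand Buyer:\\Short Proofs without Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller has $n\ge2$ items, and a buyer with independent values wants at most one of them. \citet{HKN} proved two theorems on when a common price for all items maximizes revenue among all mechanisms, lotteries included. First, it does so when the value CDFs are positive powers of one scale-monotone CDF with a positive density on a bounded interval. Second, for values uniform on $[c,c+1]$ with $c\ge0$, it does so exactly when $c$ is at most a threshold $c^*$. We give short, self-contained proofs of both. In the second theorem, sufficiency reduces to integrating a monotone function of one variable against a weight with one sign change, and necessity follows from the exact profit of a single lottery. Strong duality, convex dominance and induction on $n$ are not needed. In the first theorem, scale monotonicity makes revenue concave in the price, so Myerson's one-item calculation takes the place of a general bundling theorem.
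\end{abstract}

\section{Introduction}

A posted price is the best way to sell one item to one buyer \citep{Myerson}. With several items this can fail, even if the buyer consumes only one of them: a discounted lottery may attract buyers who are nearly indifferent among the items \citep{Thanassoulis}. To prove that a common price is optimal, one must therefore rule out every menu of lotteries.

\citet{HKN}, henceforth HKN, did this for any number of items in two settings. Both of their proofs build on substantial general results. The first verifies the hypothesis of the bundling theorem of \citet{HH}. The second uses the strong duality theory of \citet{DDT} and \citet{KF}, constructing a dual solution below the threshold and showing that none can certify uniform pricing above it. This paper derives both theorems directly from the incentive constraints, using only standard facts of integration.

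\subsection{Our results}

Throughout, there is one unit-demand buyer and there are $n\ge2$ items. \emph{Uniform pricing} offers every item at the same price. The two statements below are HKN's, and our contribution is the proofs.\footnote{We follow the version of HKN that treats scale-monotone distributions. The version dated February 18, 2025 has Theorem 1 only for $F(x)=x$ on $[0,1]$, and proves that case by weak duality.}

\begin{thmintro}
Let $F$ be a scale-monotone CDF (Definition \ref{dfn:scale}) on a bounded interval of nonnegative values, with a density that is positive in the interior. If the values are independent with CDFs $F^{\alpha_1},\dots,F^{\alpha_n}$, where all $\alpha_i>0$, then uniform pricing is optimal.
\end{thmintro}

The proof splits the type space into rays in quantile coordinates. The highest value has the same distribution on every ray, and the corresponding revenue curve is concave. The textbook one-item argument then bounds revenue ray by ray, with no ironing.

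\begin{thmintro}
Let the values be independent and uniform on $[c,c+1]$, where $c\ge0$, and let $p(c)$ be the best uniform price. The equation $(n+1)(c+1-p(c))=c+1$ has exactly one solution $c^*$ in $(0,n)$, and uniform pricing is optimal if and only if $c\le c^*$.
\end{thmintro}

For sufficiency, we bound the gain over uniform pricing by a weighted integral of the buyer's utility over the upper faces of the cube. On every ray from the top corner the utility is monotone, while the weight has mean zero and changes sign once. This makes the integral nonpositive, and it replaces HKN's induction on the dimension. For necessity, we add a uniformly random item at a small discount $\varepsilon$. Revenue changes by exactly
\[
\frac{n^{n-1}}{(n-1)!}\,\varepsilon^n\,\bigl[c+1-(n+1)(c+1-p(c))-\varepsilon\bigr].
\]
The computation needs only the volume of a simplex. It replaces HKN's analysis of all possible dual solutions, and it exhibits a better mechanism whenever $c>c^*$.

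\subsection{Related work}

The closest work is HKN, whose proof of Theorem 2 is the only earlier one we know for general $n$. We keep their idea of following diagonal lines to the upper faces. Our weight $g$ is the difference between the densities of their measure $\mu_+$ and their pushed measure, and they also exploit its single sign change. What we add is the decomposition of the upper faces into rays, and a direct derivation of $g$ from one pointwise inequality.

The case $n=2$ of Theorem 2 is due to \citet{PavlovA}. The idea of lowering utility as far as its boundary values permit appears in \citet{PavlovB}. Writing revenue in terms of utility by integration by parts is standard \citep{MV,DDT}. Improving on posted prices by a discounted lottery goes back to \citet{Thanassoulis} and \citet{PavlovA}. HKN construct no such mechanism, but their necessity proof tests dual solutions against a function of the sum of the values, which is the dual counterpart of our lottery.

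For Theorem 1, the strategy of conditioning on paths along which relative values increase belongs to \citet{HH14,HH}. It extends the integration along rays of \citet{Armstrong}. \citet{Yang22,Yang26} generalizes their bundling theorem by showing that downward incentive constraints suffice. We too use only downward constraints, but need none of these theorems, because here the paths are explicit and the revenue curve is automatically concave. Part (iii) of our Lemma \ref{lem:scale} is HKN's quantile-scaled monotonicity, which we reprove.

\section{Model}

The buyer's type is a random vector $t$ in $T=[\underline v,\overline v]^n$, where $0\le\underline v<\overline v<\infty$ and $n\ge2$. Its coordinates are independent, and each has a density that is positive on $(\underline v,\overline v)$. We write $\max(x)$ and $\min(x)$ for the largest and smallest coordinates of $x$, and we set $\one=(1,\dots,1)$ and $s_+=\max\{s,0\}$.

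A mechanism is a Borel map that assigns to each report $x\in T$ a payment $\pi(x)$ and allocation probabilities $a(x)\in\mathbb R^n_{\ge0}$ with $\sum_i a_i(x)\le1$.\footnote{HKN require $\pi\ge0$. This makes no difference: our upper bounds hold without it, and our menus satisfy it.} The utility $u(x)=a(x)\cdot x-\pi(x)$ must satisfy individual rationality, $u\ge0$, and incentive compatibility,
\begin{equation}\label{eq:IC}
u(y)\ge u(x)+a(x)\cdot(y-x)\qquad\text{for all }x,y\in T.
\end{equation}
A mechanism is optimal if it maximizes $\Rev=\E[\pi(t)]$.

Let $G$ be the CDF of $\max(t)$. The uniform price $m$ earns $R(m)=m(1-G(m))$. We denote a maximizer of $R$ by $p$, and the utility it induces by $u^*(x)=(\max(x)-p)_+$. Thus uniform pricing is optimal if and only if $\Rev\le R(p)$ for every mechanism.

We record two standard facts. The first is part of the characterization of \citet{Rochet}.

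\begin{lem}\label{lem:u}
The function $u$ is nondecreasing, $|u(x)-u(y)|\le\|x-y\|_\infty$, and $\nabla u=a$ almost everywhere.
\end{lem}
\begin{proof}
The first two claims follow from \eqref{eq:IC}, since $a\ge0$ and $\sum_i a_i\le1$. A Lipschitz function is differentiable almost everywhere, and \eqref{eq:IC} forces $\nabla u=a$ at each interior point of differentiability.
\end{proof}

\begin{lem}\label{lem:ray}
Let $y_1,\dots,y_k$ be independent, with $\Pr[y_i\le s]=s^{\alpha_i}$ on $[0,1]$ and $\alpha_i>0$. Then $y/\max(y)$ is independent of $\max(y)$.
\end{lem}
\begin{proof}
For $s\in(0,1]$, the law of $y/s$ given $\max(y)\le s$ is the law of $y$. Scaling does not change $y/\max(y)$, so its law given $\max(y)\le s$ does not depend on $s$.
\end{proof}

\section{The result for scale-monotone distributions}\label{sec:scale}

Let $F$ be a CDF on $[\underline v,\overline v]$ with a density that is positive on $(\underline v,\overline v)$.

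\begin{dfn}[HKN]\label{dfn:scale}
$F$ is scale-monotone if $F(\omega x)/F(x)$ is nonincreasing in $x\in(\underline v/\omega,\overline v]$ for each $\omega\in(\underline v/\overline v,1)$.
\end{dfn}

\begin{thm}\label{thm:scale}
If $F$ is scale-monotone and the $t_i$ are independent with CDFs $F^{\alpha_i}$, where all $\alpha_i>0$, then uniform pricing is optimal.
\end{thm}

Scale monotonicity enters only through the next lemma, which is proved in Appendix \ref{app:scale}.

\begin{lem}\label{lem:scale}
Under the assumptions of Theorem \ref{thm:scale}:
\begin{enumerate}
\item[(i)] $\underline v=0$;
\item[(ii)] $R$ is absolutely continuous and concave on $[0,\overline v]$;
\item[(iii)] for each $\beta\in(0,1]$, the ratio $F^{-1}(\beta F(m))/m$ is nondecreasing in $m\in(0,\overline v]$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:scale}]
Let $M=\max(t)$ and $\zeta_i=F(t_i)/F(M)$. Lemma \ref{lem:ray}, applied to $y_i=F(t_i)$, shows that $\zeta$ is independent of $M$. Conditional on $\zeta$, therefore, $M$ has CDF $G$ and $t=x(M)$, where
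\[
x_i(m)=F^{-1}(\zeta_iF(m))\le m .
\]
Fix $\zeta$ and a mechanism. For $m\in(0,\overline v]$ put
\[
U(m)=u(x(m)),\qquad q(m)=\frac{a(x(m))\cdot x(m)}{m}\in[0,1],
\]
so that type $x(m)$ pays $mq(m)-U(m)$. If $m'>m$, then $x(m')\ge(m'/m)\,x(m)$ by Lemma \ref{lem:scale}(iii), and \eqref{eq:IC} gives
\[
U(m')\ge U(m)+(m'-m)\,q(m).
\]
Hence $U$ is nondecreasing and $U'\ge q$ almost everywhere. Since $U\ge0$, it follows that $U(m)\ge\int_0^m q$. By Fubini's theorem,
\[
\E[\pi(t)\mid\zeta]\le\int_0^{\overline v}q(m)\bigl[mG'(m)-(1-G(m))\bigr]\,dm=-\int_0^{\overline v}q(m)R'(m)\,dm .
\]
By concavity, $R'\ge0$ below $p$ and $R'\le0$ above $p$. As $0\le q\le1$, the right side is at most $-\int_p^{\overline v}R'=R(p)$. Averaging over $\zeta$ gives $\Rev\le R(p)$.
\end{proof}

\section{The result for $U[c,c+1]$}

\subsection{The threshold theorem}

Now let $t$ be uniform on $T=[c,c+1]^n$, where $c\ge0$. On $[c,c+1]$ we have $R(m)=m(1-(m-c)^n)$, and
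\begin{equation}\label{eq:FOC}
R'(m)=1-(m-c)^n-nm(m-c)^{n-1}
\end{equation}
decreases strictly from $1$ to $-n(c+1)$. Its unique zero is the best uniform price $p=p(c)$. Put
\[
d=c+1-p\in(0,1),\qquad\text{so that}\qquad p-nd=c+1-(n+1)d .
\]

\begin{thm}\label{thm:unif}
Let the values be independent and uniform on $[c,c+1]$, where $c\ge0$. The equation $(n+1)(c+1-p(c))=c+1$ has exactly one solution $c^*$ in $(0,n)$, and uniform pricing is optimal if and only if $c\le c^*$.
\end{thm}

The equation says that $p=nd$. The theorem is therefore the combination of Propositions \ref{prop:threshold}, \ref{prop:suff} and \ref{prop:nec} below.

\subsection{Analysis of $c^*$}\label{sec:threshold}

\begin{prop}\label{prop:threshold}
The equation
\[
\sum_{k=0}^{n-1}\Bigl(\frac{n+1}{n-c}\Bigr)^k=n^2
\]
has a unique root $c^*$ in $(0,n)$. For every $c\ge0$, the numbers $p-nd$ and $c-c^*$ have the same sign.
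\end{prop}

The proof, in Appendix \ref{app:threshold}, evaluates \eqref{eq:FOC} at one point. For $n=2$ the root is $c^*=1$.

\subsection{Revenue along diagonals}

Let $B=\{z\in T:\max(z)=c+1\}$ be the union of the $n$ upper faces, each of area one. For $z\in B$ let $\ell=\ell(z)=\min(z)-c$. The diagonal segments $\{z-s\one:0\le s\le\ell(z)\}$, $z\in B$, partition $T$. From now on, $\E$ refers to a uniformly distributed point $z$ of $B$.

\begin{lem}\label{lem:rev}
Every mechanism satisfies
\begin{equation}\label{eq:rev}
\Rev=n\,\E\Bigl[(c+1)\,u(z)-c\,u(z-\ell\one)-(n+1)\int_0^\ell u(z-s\one)\,ds\Bigr].
\end{equation}
\end{lem}
\begin{proof}
Let $B_0=\{x\in T:\min(x)=c\}$. Lemma \ref{lem:u} and integration by parts in each coordinate give
\[
\Rev=\int_T(x\cdot\nabla u-u)=(c+1)\int_Bu-c\int_{B_0}u-(n+1)\int_Tu .
\]
The bijection $z\mapsto z-\ell(z)\one$ from $B$ to $B_0$ preserves area, because projection onto $\one^\perp$ multiplies area on every face by the same factor $1/\sqrt n$. On each upper face, the map $(z,s)\mapsto z-s\one$ has Jacobian $\pm1$. These two substitutions give \eqref{eq:rev}.
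\end{proof}

\subsection{Proof of sufficiency}\label{sec:suff}

\begin{prop}\label{prop:suff}
If $p\le nd$, then every mechanism has $\Rev\le R(p)$.
\end{prop}
\begin{proof}
\emph{Step 1: reduction to the upper faces.} Let $h=u-u^*$. For $z\in B$ and $0\le s\le\ell(z)$ we have $u^*(z-s\one)=(d-s)_+$, and so
\begin{equation}\label{eq:point}
h(z-s\one)\ge(u(z)-d)\,\ind\{s<d\}.
\end{equation}
Indeed, for $s<d$ this is the Lipschitz bound $u(z-s\one)\ge u(z)-s$, and for $s\ge d$ it is $u\ge0$. Subtract \eqref{eq:rev} for $u^*$ from \eqref{eq:rev} for $u$, and apply \eqref{eq:point} to the last two terms. Since $h(z)=u(z)-d$, we obtain
\begin{equation}\label{eq:gap}
\Rev-R(p)\le n\,\E\bigl[(u(z)-d)\,g(\ell)\bigr],
\end{equation}
where
\[
g(\ell)=c+1-c\,\ind\{\ell<d\}-(n+1)\min\{\ell,d\}
=\begin{cases}1-(n+1)\ell&\text{if }\ell<d,\\ p-nd&\text{if }\ell\ge d.\end{cases}
\]

\emph{Step 2: rays from the top corner.} Write
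\[
z=(c+1)\one-(1-\ell)\,w,\qquad w\ge0,\quad\max(w)=1 .
\]
On each face, $(c+1)\one-z$ has one zero coordinate and $n-1$ independent $U[0,1]$ coordinates, whose maximum is $1-\ell$. Thus $\Pr[\ell\ge s]=(1-s)^{n-1}$ on every face, and $w$ is independent of $\ell$ by Lemma \ref{lem:ray}. Consequently $\E[u(z)\mid\ell]=\varphi(\ell)$, where
\[
\varphi(s)=\E\bigl[u\bigl((c+1)\one-(1-s)w\bigr)\bigr].
\]
The function $\varphi$ is nondecreasing because $u$ is.

\emph{Step 3: one sign change.} The weight $g$ has mean zero. Indeed, the law of $\ell$ and the identity $1-d=p-c$ give
\begin{align*}
n\,\E[g(\ell)]&=n(c+1)-nc\bigl(1-(p-c)^{n-1}\bigr)-(n+1)\bigl(1-(p-c)^n\bigr)\\
&=-1+(p-c)^n+np(p-c)^{n-1}=-R'(p)=0 .
\end{align*}
Let $r=1/(n+1)$. The assumption $p\le nd$ says that $(n+1)d\ge c+1$, so $r\le d$. Hence $g\ge0$ on $[0,r)$ and $g\le0$ on $[r,1]$. As $g$ has mean zero, we may replace the constant $d$ subtracted in \eqref{eq:gap} by $\varphi(r)$. This gives
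\begin{equation}\label{eq:end}
\Rev-R(p)\le n\,\E\bigl[(\varphi(\ell)-\varphi(r))\,g(\ell)\bigr]\le0,
\end{equation}
since the product inside the expectation is nowhere positive.
\end{proof}

\begin{rem}
Equality in this proof forces $u=u^*$ (Appendix \ref{app:unique}). So for $c\le c^*$, every optimal mechanism agrees with uniform pricing almost everywhere.
\end{rem}

\subsection{Proof of necessity}

\begin{prop}\label{prop:nec}
Let $0<\varepsilon\le(p-c)/n$. Offer each item at price $p$, and also offer a uniformly random item at price $p-\varepsilon$. This menu earns
\[
R(p)+\frac{n^{n-1}}{(n-1)!}\,\varepsilon^n\,(p-nd-\varepsilon).
\]
In particular, uniform pricing is not optimal if $p>nd$.
\end{prop}
\begin{proof}
Letting the buyer take her best option, or nothing, defines a mechanism. Ties have probability zero. A type $x$ with $\max(x)=m$ takes the lottery when $\frac1n\sum_jx_j-p+\varepsilon>(m-p)_+$, that is, when
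\begin{equation}\label{eq:simplex}
\sum_j(m-x_j)<n\tau(m),\qquad\text{where }\tau(m)=\varepsilon-(p-m)_+ .
\end{equation}
This requires $m>p-\varepsilon$. Fix such an $m$ and the favorite item. The other $n-1$ gaps $m-x_j$ range over $[0,m-c]$, and
\[
n\tau(m)\le p-c-(p-m)_+\le m-c .
\]
So \eqref{eq:simplex} cuts out a full simplex, of volume $(n\tau(m))^{n-1}/(n-1)!$. Summing over the $n$ possible favorites, the lottery buyers have density $K\tau(m)^{n-1}$ in $m$, where $K=n^n/(n-1)!$.

Those with $m<p$ are new customers. They have mass $K\varepsilon^n/n$, and each pays $p-\varepsilon$. Those with $m>p$ have mass $Kd\varepsilon^{n-1}$, and each pays $\varepsilon$ less than before. Revenue therefore changes by
\[
\frac{K\varepsilon^n}{n}(p-\varepsilon)-Kd\varepsilon^n=\frac{K\varepsilon^n}{n}(p-nd-\varepsilon).
\]
If $p>nd$, this is positive for small $\varepsilon$.
\end{proof}

\section{Conclusion}

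Both theorems become one-dimensional once the right rays are chosen: rays from the origin in quantile coordinates for scale-monotone distributions, and rays from the top corner for $U[c,c+1]$. In the uniform case, the proof also explains the threshold. A slightly discounted lottery gains new customers and gives a discount to some old ones, and to leading order these two effects are in the ratio $p:nd$. When this one deviation is unprofitable, so is every other.

\section{Appendix}

\subsection{Omitted proof in Section \ref{sec:scale}}\label{app:scale}

\begin{proof}[Proof of Lemma \ref{lem:scale}]
(i) Suppose $\underline v>0$ and fix $\omega\in(\underline v/\overline v,1)$. The ratio $F(\omega x)/F(x)$ is positive on $(\underline v/\omega,\overline v]$ and tends to $0$ as $x\downarrow\underline v/\omega$. It cannot be nonincreasing.

(ii) The CDF $G=F^{\alpha_1+\dots+\alpha_n}$ is absolutely continuous, and hence so is $R$. As a positive power of $F$, the function $G$ is also scale-monotone. Therefore
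\[
\eta(m)=\frac{mG'(m)}{G(m)}=\lim_{\omega\uparrow1}\frac{1-G(\omega m)/G(m)}{1-\omega}
\]
is nonnegative and nondecreasing on the full-measure subset of $(0,\overline v)$ where $G$ is differentiable. On that set $R'=1-G\cdot(1+\eta)$ is nonincreasing, so $R$ is concave.

(iii) The case $\beta=1$ is trivial. Otherwise let $\omega=F^{-1}(\beta F(m))/m\in(0,1)$ and take $m'>m$. Then $F(\omega m')/F(m')\le F(\omega m)/F(m)=\beta$, which gives $\omega\le F^{-1}(\beta F(m'))/m'$.
\end{proof}

\subsection{Omitted proof in Subsection \ref{sec:threshold}}\label{app:threshold}

\begin{proof}[Proof of Proposition \ref{prop:threshold}]
Let $S(c)$ be the sum in the statement. It is continuous and strictly increasing on $[0,n)$, and it tends to infinity as $c\uparrow n$. Also $S(0)=n\bigl((1+1/n)^n-1\bigr)<2n\le n^2$. So $S(c)=n^2$ has a unique root $c^*\in(0,n)$.

If $c\ge n$, then $p>c\ge n>nd$, as required. If $c<n$, put $s=(n-c)/(n+1)\in(0,1)$ and $\bar p=c+s=n(1-s)$. Then $p-nd=(n+1)(p-\bar p)$. Since $R'$ is strictly decreasing and vanishes at $p$, this has the sign of
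\[
R'(\bar p)=1-s^n-n^2(1-s)s^{n-1}=(1-s)s^{n-1}\bigl(S(c)-n^2\bigr),
\]
which is the sign of $c-c^*$.
\end{proof}

\subsection{Omitted proof in Subsection \ref{sec:suff}}\label{app:unique}

\begin{proof}[Proof of the Remark]
Suppose $p\le nd$ and $\Rev=R(p)$. Then \eqref{eq:point} is an equality for almost every $(z,s)$. By continuity, $h=0$ on $\{\max(x)\le p\}$, and $h(z-s\one)=u(z)-d$ whenever $s\le\min\{\ell(z),d\}$. Taking $s=d$ shows that $u(z)=d$ whenever $\ell(z)\ge d$. Hence $\varphi=d$ on $[d,1]$, and $u\le u((c+1)\one)=d$ on $T$.

Equality also holds in \eqref{eq:end}. Since $\varphi$ is continuous and $g\ne0$ on $[0,d)\setminus\{r\}$, the function $\varphi$ is constant on $[0,d]$. Thus $\varphi\equiv d$ and $\E[u(z)]=d$. Together with $u\le d$, this gives $u=d$ on $B$, and so $h=0$ on $T$. By Lemma \ref{lem:u}, the allocation and the payment agree with uniform pricing almost everywhere.
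\end{proof}

\end{document}
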